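\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{sketch}{\par\textbf{Sketch of the Proof.}\ }{\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ELR}{\operatorname{ELR}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\pEL}{p_{\mathrm{EL}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\ep}[1]{\lVert #1\rVert_{\mathrm{EP}}}
\newcommand{\arr}[2]{\bigl\lVert\,\lvert #1\rvert\,\bigr\rVert_{#2}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
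\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Expectation-propagation for Bayesian empirical likelihood in growing dimension: a sharp Bernstein--von Mises theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian empirical likelihood draws inference from moment conditions alone, but its posterior is expensive to compute. Ng, Yu and Bondell approximate it by expectation-propagation and prove that, in fixed dimension, the total variation error tends to zero. We prove a finite-sample theorem for $p$ parameters, $K$ moment conditions and $n$ observations. Under dimension-free moment bounds, and once $K^2/n$ is small, the iteration converges and its error is at most a constant times $\sqrt{pK/n}$. The standardised posterior mean and covariance are recovered with the smaller error $K\sqrt p/n$. For $K=p$, neither the total variation rate nor the range $p^2=o(n)$ can be improved in general, by this or any other Gaussian approximation. We also separate the method from the Laplace approximation. In a linear regression with skewed errors, its error has order $\sqrt{p/n}$, whereas every Gaussian centred at the posterior mode has error of order at least $p/\sqrt n$.
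\end{abstract}

\section{Introduction}

Let $z_1,\dots,z_n$ be independent draws from an unknown distribution, and suppose that a parameter $\ts\in\Theta\subseteq\R^p$ is defined by $K\ge p$ equations $\E\,h(z,\ts)=0$. Bayesian empirical likelihood \citep{lazar03} combines a prior with the empirical likelihood of \citet{owen88}. The result is a posterior $\pEL$ that requires no parametric model. However, each evaluation of $\pEL$ involves an optimisation, and its support depends on the data.

\citet{ng25} proposed to approximate $\pEL$ by Gaussian expectation-propagation \citep{opper00,minka01}, and called the algorithm EPEL. Their main result (their Theorem~4) says that the total variation distance between EPEL and $\pEL$ is $o_p(1)$ when $p$ and $K$ are fixed. It gives no rate, and so does not say how many observations a given number of parameters requires. Moreover, its proof compares EPEL with the Laplace approximation, and so cannot tell the two apart. Their experiments do tell them apart, notably when $p$ is increased.

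Most neighbouring results also concern fixed dimension. \citet{dehaene18} find a fixed point of expectation-propagation near the Laplace approximation, and note that their argument covers neither convergence of the iterates nor growing dimension. \citet{dehaene15} bound the errors in the mean and variance for strongly log-concave sites on the real line. Normal limits and expansions for $\pEL$ itself are given by \citet{yang12}, \citet{zhong16} and \citet{sueishi24}, while \citet{chang25} treat a penalised version with many moment conditions. The frequentist empirical likelihood ratio has been studied in growing dimension by \citet{hjort09} and \citet{chen09}.

For parametric posteriors, the dependence on dimension is better understood. The rate $p/\sqrt n$ is known for the Laplace approximation \citep{katsevich23,katsevich25} and for Gaussian variational inference \citep{katsevich24}. Both methods see only the total log-posterior. Expectation-propagation depends on the individual factors, and in empirical likelihood each factor depends on the whole sample.

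\subsection{Contribution}

We prove that EPEL has total variation error $O(\sqrt{pK/n})$, with a constant free of the dimensions, for $K$ up to a small multiple of $\sqrt n$. The theorem allows damping and crude starting values. It does not require a bounded parameter space, or a posterior that is positive on all of it. In the fixed-dimensional setting of \citet{ng25}, it turns $o_p(1)$ into $O_p(n^{-1/2})$. We give a matching lower bound for all Gaussian approximations when $K=p$. Finally, we exhibit a linear regression with $p$ of order $\sqrt n$ in which the error of EPEL tends to zero and that of the Laplace approximation does not.

Two ideas are borrowed. The expression of a site update through integration by parts is due to \citet{dehaene18} and \citet{dehaene16}. The cancellation of first-order errors at a fixed point underlies the expansions of \citet{opper13}, and \citet{katsevich24} use a related Hermite orthogonality for variational inference.

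Sections~\ref{sec:background} and~\ref{sec:epel} recall the posterior and the algorithm. Section~\ref{sec:theory} states the main results, Section~\ref{sec:examples} treats regression models and lower bounds, and Section~\ref{sec:discussion} discusses limitations. Complete proofs are in the Supplementary Material.

\section{Background}
\label{sec:background}

\subsection{Bayesian empirical likelihood}

Write $h_i=h(z_i,\theta)$. The weights $w_i(\theta)$ maximise $\prod_i w_i$ over probability vectors with $\sum_i w_ih_i=0$. They are all set to zero if $\theta\notin\Theta$ or if no strictly positive vector is feasible. With prior density $\pi$,
\[
\ELR(\theta)=\prod_{i=1}^n nw_i(\theta)\le1,\qquad \pEL(\theta)\propto\pi(\theta)\ELR(\theta).
\]
If $1+\lambda^\top h_i>0$ for all $i$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:dual}
\ELR(\theta)\le\prod_{i=1}^n(1+\lambda^\top h_i)^{-1}.
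\end{equation}
If also $\sum_i h_i/(1+\lambda^\top h_i)=0$, then equality holds and $nw_i=(1+\lambda^\top h_i)^{-1}$.

\subsection{Expectation-Propagation}

Consider a target proportional to $\prod_{i=0}^n f_i$. Expectation-propagation replaces each \emph{site} $f_i$ by $e^{\eta_i}$, where $\eta_i$ is a quadratic polynomial whose constant term is ignored. A subscript $+$ will always denote a sum over the sites, so the global approximation is $q\propto e^{\eta_+}$. The \emph{tilted} distribution of site $i$ is $q_{\backslash i}\propto e^{\eta_+-\eta_i}f_i$. Let $\wh q_i$ be the Gaussian with the same mean and covariance as $q_{\backslash i}$. The updated site is
\[
\Psi(\eta)_i=\log\wh q_i-(\eta_+-\eta_i).
\]

\section{Expectation-Propagation for Bayesian Empirical Likelihood}
\label{sec:epel}

EPEL uses the sites $f_0=\pi/\pi(\ts)$ and $f_i=nw_i$ for $i\ge1$. All sites are updated in parallel, with a damping factor $\alpha\in(0,1]$:
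\begin{equation}\label{eq:epel}
\eta^{t+1}=(1-\alpha)\eta^t+\alpha\Psi(\eta^t),\qquad q^t\propto\exp(\eta^t_+).
\end{equation}
As in the theory of \citet{ng25}, the tilted moments are taken to be exact.

The iteration commutes with affine changes of variable, so we work with $u=\sqrt n(\theta-\ts)$ and write $\eta_i(u)=b_i^\top u-\frac12u^\top B_iu$ with $B_i$ symmetric. Let $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ be the Euclidean, operator and Frobenius norms. We measure an array of sites by $\ep{\eta}=\|\eta\|_++\|\eta\|_\circ$, where
\[
\|\eta\|_+=\frac{|b_+|}{\sqrt K}+\|B_+\|,\qquad
\|\eta\|_\circ=\Bigl(\frac1K\sum_i|b_i|^2\Bigr)^{1/2}+\Bigl\|\sum_iB_i^2\Bigr\|^{1/2}.
\]
The first part preserves cancellation between sites, and the second controls the sites individually. Keeping them apart is what yields the correct dependence on dimension.

\section{Asymptotic behaviour of EPEL}
\label{sec:theory}

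We proceed in three steps. First, we bound the departure of the sites from Gaussian form (Theorem~\ref{thm:smooth}). Second, we prove that the iteration converges (Theorem~\ref{thm:conv}). Third, we compare its output with $\pEL$ (Theorem~\ref{thm:bvm}). All three results are deterministic and hold for every data set that meets the assumptions.

\subsection{Notations and assumptions}

Let $\Pn$ denote the sample average and $\partial_e$ the derivative in direction $e$. Derivatives of $h$ and $\pi$ are taken in $\theta$. Put
\[
\bar h=\Pn h(z,\ts),\quad \wh S=\Pn h(z,\ts)h(z,\ts)^\top,\quad \wh D=\Pn\partial h(z,\ts),\quad \wh V=\wh D^\top\wh S^{-1}\wh D .
\]
The assumptions involve numbers $M,\Gamma\ge1$ and a radius $r$. Let $U=\{u:|u|\le r\}$, and let $N=\{\theta:|\theta-\ts|\le r/\sqrt n\}$ be the same ball in the original coordinates. \emph{Throughout, $A$ is a sufficiently large constant, and $A$, $c$ and $C$ depend only on $M$.} The values of $c,C>0$ may change from line to line.

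\begin{enumerate}[label=(\Roman*)]
\item\label{a:rank} $\wh S\succeq I/M$, $\wh D^\top\wh D\succeq I/M$ and $|\bar h|\le M\sqrt{K/n}$.
\item\label{a:mom} $N\subseteq\Theta$, and each $h(z_i,\cdot)$ is twice continuously differentiable on $N$. For all $\theta\in N$ and all unit vectors $v\in\R^K$ and $e,e'\in\R^p$,
\[
\Pn\bigl\{|v^\top h|^3+|v^\top\partial_eh|^{3/2}+|v^\top\partial_e\partial_{e'}h|\bigr\}\le M,\qquad
\Pn\bigl\{(v^\top h)^4+(v^\top\partial_eh)^2\bigr\}\le\Gamma^2 .
\]
\item\label{a:prior} On $N$, $\log\pi$ is twice continuously differentiable, $|\nabla\log\pi|\le M\sqrt K$ and $\|\nabla^2\log\pi\|\le M$. Also, $\pi(\theta)\le e^{MK}\pi(\ts)$ for $|\theta-\ts|\le1/M$, $\pi(\ts)\ge n^{-MK}$, and $\int|\theta-\ts|^2\pi(\theta)\,d\theta\le n^M$.
\item\label{a:id} For each $\theta\in\Theta\setminus N$, either $\ELR(\theta)\le e^{-n/M}$, or some $v\in\R^K$ satisfies
\[
\Pn v^\top h\ge\frac{\min(|\theta-\ts|,1)}{M},\qquad \Pn(v^\top h)^2\le M,\qquad \min_iv^\top h_i\ge-(n\Gamma^2)^{1/4}.
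\]
\item\label{a:size} $A(K+\log n)\le r^2\le\sqrt n/(A\Gamma^2)$.
\item\label{a:init} The starting values satisfy $\ep{\eta^0}\le M$, $B^0_+\succeq I/M$ and $\max_i(|b_i^0|+\sqrt K\|B_i^0\|)\le1/(A\sqrt K)$.
\end{enumerate}

Assumption~\ref{a:mom} concerns only one-dimensional projections. In the regression models of Section~\ref{sec:examples}, both $M$ and $\Gamma$ stay bounded as the dimension grows. A radius satisfying \ref{a:size} then exists as soon as $n$ is large and $K^2/n$ is small.

Assumption~\ref{a:id} expresses identification: away from $\ts$, the sample moment condition fails in some direction. \citet{ng25} require the first alternative at every fixed distance from $\ts$, which excludes even the mean of a normal sample. Indeed, take $h=z-\theta$ and a fixed $\theta>\ts$. Moving mass $m=(\theta-\bar z)/(\max_iz_i-\bar z)$ to the largest observation shows that $n^{-1}\log\ELR(\theta)\ge\log(1-m)\to0$.

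Assumption~\ref{a:init} holds for the equal split $\eta_i^0=\eta^0_+/(n+1)$ of $\mathcal N(\check\theta,I/n)$, whenever $|\check\theta-\ts|=O(\sqrt{K/n})$. No warm-up and no derivatives are needed to start.

\subsection{Smoothness of the sites}

Let $\ell_i=\log f_i$, viewed as a function of $u$. We compare it with the quadratic $a_i$, where $a_0=0$ and
\[
a_i(u)=-n^{-1/2}h(z_i,\ts)^\top\wh S^{-1}\wh Du-\frac1{2n}u^\top\wh Vu,\qquad i\ge1 .
\]
Write $\rho_i=\ell_i-a_i$ and $s=s(u)=(\sqrt K+|u|)/\sqrt n$.

\begin{theorem}\label{thm:smooth}
Assume \ref{a:rank} to \ref{a:size}. On $U$, all sites are positive and twice continuously differentiable, and for every unit vector $e$,
\[
|\nabla\rho_+|\le C\sqrt n\,s^2,\qquad \|\nabla^2\rho_+\|\le Cs,\qquad \sum_{i=0}^n(\partial_e\rho_i)^2\le C\Gamma^2s^2 .
\]
\end{theorem}
\begin{sketch}
The dual problem is strongly concave near the origin, which gives $|\lambda|\le Cs$. We differentiate the equation for $\lambda$ and bound each term in operator norm. See Supplementary Material, Section~\ref{app:smooth}.
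\end{sketch}

\subsection{Convergence of EPEL}

\begin{theorem}\label{thm:conv}
Assume \ref{a:rank} to \ref{a:init}. All iterates of \eqref{eq:epel} are well defined. They converge to a fixed point $\eta^\infty$ that depends on neither $\eta^0$ nor $\alpha$, and
\[
\ep{\eta^t-\eta^\infty}\le C\beta^t,\qquad \beta=1-\alpha+C\alpha\frac{\Gamma K}{\sqrt n}\le1-\frac\alpha2 .
\]
\end{theorem}
\begin{sketch}
Up to a negligible truncation error, an update is the least-squares regression of $\nabla\ell_i$ on $u$ under the tilted distribution. We compare these $n+1$ regressions with a single regression under $q^t$, one direction $e$ at a time. See Supplementary Material, Section~\ref{app:conv}.
\end{sketch}

\subsection{EPEL Bernstein--von Mises Theorem}

Let $\mu^t,\Sigma^t$ and $\mu_{\mathrm{EL}},\Sigma_{\mathrm{EL}}$ be the mean and covariance of $\theta$ under $q^t$ and under $\pEL$.

\begin{theorem}\label{thm:bvm}
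Assume \ref{a:rank} to \ref{a:init}. For every $t\in\{0,1,\dots,\infty\}$,
\begin{align*}
\dtv(q^t,\pEL)&\le C\Bigl(\sqrt{\frac{pK}{n}}+\sqrt K\beta^t\Bigr),\\
\sqrt n\,|\mu^t-\mu_{\mathrm{EL}}|+n\|\Sigma^t-\Sigma_{\mathrm{EL}}\|&\le C\Bigl(\frac{\Gamma^2K\sqrt p}{n}+\sqrt K\beta^t\Bigr).
\end{align*}
\end{theorem}
\begin{sketch}
At the fixed point, every directional derivative of the log-ratio between posterior and approximation has size $\sqrt{K/n}$. The Gaussian Poincar\'e inequality then gives the first bound. For the second, moment matching removes the first-order error, and integration by parts controls the rest. See Supplementary Material, Section~\ref{app:bvm}.
\end{sketch}

\textit{Remarks.} The terms in $\beta^t$ can be dropped once $t\ge2\alpha^{-1}\log n$. For bounded $\Gamma$, the second bound places $q^\infty$ within $CpK/n$ in total variation of the Gaussian that minimises $D_{\mathrm{KL}}(\pEL\,\|\,\cdot)$. This is the square of the first rate.

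\begin{corollary}\label{cor:fixed}
Let $p$ and $K$ be fixed, and assume conditions (I) to (VIII) of \citet{ng25}. Use the starting values of their Theorem~4, with initial global precision bounded below by a multiple of $nI$. Alternatively, use an equal split of $\mathcal N(\check\theta,I/n)$ with $\check\theta=\ts+O_p(n^{-1/2})$. After two or more undamped cycles,
\[
\dtv(q^t,\pEL)=O_p(n^{-1/2}).
\]
\end{corollary}

The lower bound on the initial precision is also used in their proof.

\section{Examples}
\label{sec:examples}

In this section $K=p$, and we fix $\gamma\in(0,1)$. Constants may depend on $\gamma$, on the law of the error $\varepsilon$ and on the number $L$ below, but not on $n$ or $p$.

\subsection{Linear and logistic regression}

Suppose that $\E xx^\top=I$ and $\E\exp\{(v^\top x)^2/L^2\}\le2$ for all unit vectors $v$. Take the prior $\mathcal N(0,L^2I)$ on $\Theta=\R^p$. We consider two models.
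\begin{itemize}
\item \emph{Linear regression:} $h=x(y-x^\top\theta)$ and $y=x^\top\ts+\varepsilon$, with $|\ts|\le L\sqrt p$. The error is independent of $x$ and has mean zero and variance one.
\item \emph{Logistic regression:} $h=x\{y-\expit(x^\top\theta)\}$, with $y\in\{0,1\}$ and $|\ts|\le L$.
\end{itemize}

\begin{corollary}\label{cor:reg}
Consider logistic regression, or linear regression with bounded errors. If $n$ is large and $p\le c\sqrt n$, then with probability at least $1-\gamma$, Assumptions \ref{a:rank} to \ref{a:size} hold with constant $M$ and $\Gamma$. In particular, $\dtv(q^\infty,\pEL)\le Cp/\sqrt n$. The same holds for normal errors if $p\log n\le c\sqrt n$.
\end{corollary}

\subsection{Lower bounds and comparison with the Laplace approximation}

Let $x$ consist of an intercept $x_1=1$ and $p-1$ independent symmetric signs. Let $T$ be a symmetric trilinear form with $|T[v_1,v_2,v_3]|\le1$ for unit vectors, and let $T[\theta,\theta]$ denote the vector $T[\theta,\theta,\cdot]$. Consider
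\[
h=x\{y-x^\top g(\theta)\},\qquad g(\theta)=\theta+\tfrac12T[\theta,\theta],
\]
with the uniform prior on the unit ball $\Theta$. We take $\ts=0$, so that $y=\varepsilon$. The error is bounded and independent of $x$, with mean zero, variance one and third moment $m_3$. There is an absolute constant $c_0>0$ such that, in every dimension, some such $T$ has $\|T\|_F\ge c_0p$.

\begin{theorem}\label{thm:sharp}
Let $n$ be large and $p\le c\sqrt n$. Each of the following holds with probability at least $1-\gamma$, where the infima range over all Gaussian distributions.
\begin{enumerate}[label=(\alph*)]
\item If $m_3=0$ and $\|T\|_F\ge c_0p$, then
\[
\frac{p}{C\sqrt n}\le\inf_{q'}\dtv(q',\pEL)\le\dtv(q^\infty,\pEL)\le\frac{Cp}{\sqrt n}.
\]
\item If $m_3\ne0$ and $T=0$, then
\[
\frac1C\sqrt{\frac pn}\le\inf_{q'}\dtv(q',\pEL)\le\dtv(q^\infty,\pEL)\le C\sqrt{\frac pn},
\]
whereas every Gaussian $q'$ centred at the posterior mode has $\dtv(q',\pEL)\ge p/(C\sqrt n)$.
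\end{enumerate}
\end{theorem}
\begin{sketch}
The log-posterior is close to a cubic polynomial. No Gaussian can remove its third Hermite component, and EPEL removes the lower components up to smaller terms. In (b), the linear component moves the mean away from the mode. See Supplementary Material, Section~\ref{app:sharp}.
\end{sketch}

\textit{Remarks.} Take $p=\lfloor c\sqrt n\rfloor$. In (a), every Gaussian stays at a fixed distance from $\pEL$, so the range $p^2=o(n)$ cannot be widened under our assumptions. Case (b) is ordinary linear regression. There the error of EPEL has order $n^{-1/4}$, while the error of the Laplace approximation stays bounded away from zero. The separate roles of the Frobenius norm and the trace of the cubic term in the Laplace error appear in \citet{katsevich23}.

\section{Discussion}
\label{sec:discussion}

Under dimension-free moment bounds, EPEL is asymptotically exact when $K^2=o(n)$. For $K=p$ it attains the best worst-case rate available to a Gaussian, and it can be more accurate than the Laplace approximation by a factor of order $\sqrt p$.

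The results have limits. They concern smooth moment functions, one site per observation and exact tilted moments. Sharpness is proved only for the total variation bound with $K=p$. We do not claim that the moment bound is sharp: in fixed dimension with bounded $\Gamma$ it gives a mean error of order $n^{-3/2}$ from two derivatives, while \citet{dehaene15} obtain $n^{-2}$ for strongly log-concave scalar sites with six. We also do not know how far beyond $p\asymp\sqrt n$ EPEL remains exact in regression models.

\newpage
{\LARGE\bfseries Supplementary Material\par}
\appendix

\section{Asymptotics of EPEL}

\subsection{Notations and Gaussian inequalities}

Put
\[
\delta=\sqrt{K/n},\qquad \Delta=\Gamma K/\sqrt n=\Gamma\sqrt K\,\delta,\qquad \varrho=r/\sqrt n,\qquad H=(n\Gamma^2)^{1/4}.
\]
By \ref{a:mom}, $|h_i|\le H$ on $N$. On $U$ we have $\delta\le s\le2\varrho$.

The constants $c,C$, and those implied by $O(\cdot)$, do not depend on $A$, which is chosen last. We call a quantity \emph{small} if it can be made less than any prescribed constant by increasing $A$. We call it \emph{negligible} if it can be made less than any prescribed power of $1/n$ in the same way. By \ref{a:size}, the quantities
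\begin{equation}\label{eq:small}
1/n,\qquad H\varrho,\qquad \Gamma^2\varrho,\qquad \Gamma\Delta,\qquad \Gamma^2\sqrt n\varrho^2
\end{equation}
are small.

Let $\cQ$ be the set of Gaussian laws of $u$ whose mean satisfies $|\mu|\le C_0\sqrt K$ and whose covariance has eigenvalues in $[1/C_0,C_0]$. The constant $C_0$ is fixed in Section~\ref{app:trunc}. For the law $q\in\cQ$ under discussion, $\E$ is its expectation and $\|\cdot\|_k$ is the $L^k(q)$ norm. For each fixed $k$, we have $\|s\|_k\le C_k\delta$, and $\E\{(1+|u|)^k1_{U^c}\}$ is negligible. We use two standard dimension-free facts.
\begin{enumerate}[label=(G\arabic*)]
\item\label{g1} For locally Lipschitz $g$, $\|g-\E g\|_k\le C_k\arr{\nabla g}{k}$. If $g$ is $L$-Lipschitz, then $\E e^{x(g-\E g)}\le e^{Cx^2L^2}$ for all real $x$ \citep{pisier86}.
\item\label{g2} On polynomials of degree at most three, the norms $\|\cdot\|_k$, $1\le k<\infty$, are equivalent, with constants depending only on $k$. Polynomials of degree at most two satisfy $\E\exp\{|P|/(C\|P\|_2)\}\le2$ \citep[Chapters 5 and 6]{janson97}.
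\end{enumerate}
Let $\Pi_j$ be the orthogonal projection in $L^2(q)$ onto polynomials of degree at most $j$, and let $g^\perp=g-\Pi_2g$. By \ref{g2} and duality, $\|\Pi_1g\|_2\le C\|g\|_{8/7}$. For an array of functions $g=(g_i)$, write $|g|=(\sum_ig_i^2)^{1/2}$. If the $g_i$ are quadratics, then \ref{g2} and Minkowski's inequality give $\arr{g}{8}\le C\arr{g}{2}$.

\begin{lemma}\label{lem:norm}
Let $q\in\cQ$, let $\xi$ be an array of quadratics, and let $m\in\R^p$. With suprema over unit vectors,
\begin{gather}
\Var\xi_+\le CK\|\xi\|_+^2,\qquad \sum_i\Var\xi_i\le CK\|\xi\|_\circ^2,\label{eq:norm1}\\
\|\xi\|_+\le C\sup_e\|\partial_e\xi_+-e^\top m\|_2+\frac{|m|}{\sqrt K},\qquad \|\xi\|_\circ\le C\sup_e\arr{\partial_e\xi}{2}.\label{eq:norm2}
\end{gather}
\end{lemma}
\begin{proof}
If $\xi_i$ has coefficients $(b_i,B_i)$, then up to constant factors
\begin{equation}\label{eq:var}
\Var\xi_i\asymp|b_i-B_i\mu|^2+\|B_i\|_F^2,\qquad
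\|\partial_e\xi_i\|_2^2\asymp\{e^\top(b_i-B_i\mu)\}^2+|B_ie|^2 .
\end{equation}
Now $\|\sum_iB_i^2\|=\sup_e\sum_i|B_ie|^2$. Both $\sum_i|B_i\mu|^2$ and $\sum_i\|B_i\|_F^2$ are at most $CK$ times this number. This gives the second bound in \eqref{eq:norm1}. Summing the second relation in \eqref{eq:var} over $i$ and over an orthonormal basis gives $\sum_i|b_i-B_i\mu|^2\le Cp\sup_e\arr{\partial_e\xi}{2}^2$, and the second bound in \eqref{eq:norm2} follows. The other two bounds are the same statements for the single quadratics $\xi_+$ and $\xi_+-m^\top u$.
\end{proof}

\subsection{Smoothness of the sites}
\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By \ref{a:rank} and \ref{a:mom}, the eigenvalues of $\wh S$ and $\wh V$ lie in $[c,C]$. H\"older's inequality gives $\Pn|v^\top h||v'^\top\partial_eh|\le M$ for unit vectors. Hence, on $N$,
\[
|\Pn h|\le Cs,\qquad \|\Pn hh^\top-\wh S\|\le Cs,\qquad \|\Pn\partial h-\wh D\|\le Cs .
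\]

\emph{The multiplier.} Let $G(\lambda,\theta)=\Pn\log(1+\lambda^\top h)$. On the ball $|\lambda|\le1/(2H)$ we have $G_{\lambda\lambda}\preceq-cI$, so $G\le Cs|\lambda|-c|\lambda|^2$. Since $G(0,\theta)=0$ and $Hs$ is small, the maximiser $\lambda=\lambda(\theta)$ over this ball is interior and satisfies $|\lambda|\le Cs$. It solves $G_\lambda=0$. Therefore $f_i=(1+\lambda^\top h_i)^{-1}\in[2/3,2]$ and $|f_i-1|\le2|\lambda^\top h_i|$ for $i\ge1$. By the implicit function theorem, $\lambda$ is twice continuously differentiable.

\emph{The sum.} Testing against unit vectors and using \ref{a:mom}, we obtain in operator norm
\begin{align*}
-G_{\lambda\lambda}&=\Pn f^2hh^\top=\wh S+O(s),\\
G_{\lambda\theta}&=\Pn\{f\,\partial h-f^2h\lambda^\top\partial h\}=\wh D+O(s),\\
G_{\theta\theta}&=\Pn\{f\lambda^\top\partial^2h-f^2(\partial h)^\top\lambda\lambda^\top\partial h\}=O(s+\Gamma^2s^2)=O(s).
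\end{align*}
Thus $\partial\lambda=\wh S^{-1}\wh D+O(s)$. Since $\log\ELR=-nG(\lambda(\theta),\theta)$, its Hessian in $u$ is $-G_{\theta\theta}-G_{\lambda\theta}^\top\partial\lambda=-\wh V+O(s)$. The prior adds $O(1/n)$, and the Hessian bound follows.

At $u=0$, the identity $f=1-\lambda^\top h+f(\lambda^\top h)^2$ turns $G_\lambda=0$ into $\lambda=\wh S^{-1}\bar h+O(\delta^2)$. Also $G_\theta=\wh D^\top\lambda+O(\delta^2)$ there, and $|\nabla\ell_0|\le M\delta$. Hence $|\nabla\rho_+(0)|\le C\sqrt n\delta^2$. Integrating the Hessian bound gives the gradient bound.

\emph{The individual sites.} Let $h_i^\star=h(z_i,\ts)$ and $v=\partial_e\lambda$, the derivative being in $\theta$. For $i\ge1$,
\[
-\sqrt n\,\partial_e\rho_i=(f_i-1)v^\top h_i+v^\top(h_i-h_i^\star)+(v-\wh S^{-1}\wh De)^\top h_i^\star+f_i\lambda^\top\partial_eh_i-\frac{e^\top\wh Vu}{\sqrt n}.
\]
By \ref{a:mom}, each of the five terms has sample mean square at most $C\Gamma^2s^2$. For the second term, integrate along the segment from $\ts$ to $\theta$ and use Jensen's inequality. Finally, $|\partial_e\rho_0|\le M\delta$.
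\end{proof}

\subsection{Removing the truncation}
\label{app:trunc}

The array $a=(a_i)$ satisfies $\ep a\le C$, because its linear coefficients have $\sum_i|b_i|^2=\operatorname{tr}\wh V$. Fix a constant $R\ge M+\ep a$ with $\wh V\succeq2I/R$, and set $C_0=2R^2$. We write every state as $\eta=a+\xi$ and define
\[
[\xi]=\sup_{q\in\cQ}\Bigl\{\sum_i(\Var_q\xi_i)^2\Bigr\}^{1/4},\qquad
\cX=\bigl\{\eta:\ \ep\xi\le R,\ \ [\xi]\le c_1,\ \ B_+(\eta)\succeq I/R\bigr\}.
\]
Here $c_1$ is a sufficiently small constant, chosen after $R$ and before $A$. The set $\cX$ is convex, and the global approximation of each $\eta\in\cX$ lies in $\cQ$. By \eqref{eq:var}, $\|B_i(\xi)\|\le Cc_1$. Hence $\eta_+-\eta_i$ and $\eta_+-\xi_i$ have precision at least $cI$.

The starting value belongs to $\cX$. Indeed, by \ref{a:init} and \eqref{eq:var}, $K\max_i\Var\xi_i^0\le C(1/A+H\varrho+K/n)^2$ is small, and $\sum_i\Var\xi^0_i\le CK$ by \eqref{eq:norm1}. So $[\xi^0]$ is small.

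Let $P_U$ be the Euclidean projection onto $U$. Define the \emph{extended sites} by
\[
\wt\rho_i=\rho_i\circ P_U,\qquad \wt\ell_i=a_i+\wt\rho_i,\qquad \wt f_i=e^{\wt\ell_i}.
\]
They agree with the true sites on $U$. Let $\nu_i\propto e^{\eta_+-\eta_i}\wt f_i$ be their tilted distributions, $\wt\Psi$ their update map and $\wt p\propto\prod_i\wt f_i$ their posterior. By Theorem~\ref{thm:smooth} and \eqref{eq:small}, each $\wt\rho_i$ is $C\Gamma\varrho$-Lipschitz and $\wt\rho_+$ is $1$-Lipschitz.

\begin{lemma}\label{lem:tail}
The integrals $\int(1+|u|^2)|\wt p-\pEL|\,du$ and $\int(1+|u|^4)|\nu_i-q_{\backslash i}|\,du$ are negligible, uniformly in $i$ and in $\eta\in\cX$.
\end{lemma}
\begin{proof}
Normalise the quadratics to vanish at zero. We have $|\ell_i(0)|\le\log2$ and $0\ge\ell_+(0)\ge-n\lambda^\top\bar h\ge-CK$. Consequently $\wt\ell_+$, $\eta_+-\eta_i$ and $\eta_+-\eta_i+\wt\ell_i$ all lie between $-CK-C|u|^2$ and $CK-c|u|^2$. The unnormalised extended densities therefore have mass at least $e^{-CK}$, and their weighted integrals over $U^c$ are at most $e^{CK-cr^2}$. It remains to show that the weighted integrals of the true unnormalised densities over $U^c$ are negligible, even after multiplication by $e^{CK}$.

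Under the second alternative in \ref{a:id}, apply \eqref{eq:dual} with $\lambda=\varrho v/(2M^2)$. Then $\lambda^\top h_i\ge-1/2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get $-\log\ELR\ge n\varrho\min(|\theta-\ts|,1)/(4M^3)$. Under either alternative, therefore,
\[
\ELR\le\exp\{-cr\min(|u|,\sqrt n)\}\qquad\text{for }|u|>r .
\]
On $r<|u|\le\sqrt n/M$ we have $f_0\le e^{MK}$. Also $\int e^{-cr|u|/2}du\le C^p$, because $r\ge\sqrt p$. This region thus contributes at most $ne^{CK-cr^2}$ for the posterior. By \ref{a:prior}, $\int(1+|u|^2)f_0\,du\le n^{CK}$. The remaining region thus contributes at most $n^{CK}e^{-cr\sqrt n}$, where $r\sqrt n\ge Kn^{1/4}$.

For the tilted densities with $i\ge1$, the bound $f_i\le n$ gives $ne^{CK-cr^2}$. For $i=0$, the same two regions give $e^{CK-cr^2}+n^{CK}e^{-cn}$. By \ref{a:size}, all these bounds have the required property.
\end{proof}

\subsection{Algorithmic convergence}
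\label{app:conv}

Fix $\eta\in\cX$ and let $q\propto e^{\eta_+}$. Define
\[
\sigma_i=\wt\rho_i-\xi_i-\E(\wt\rho_i-\xi_i),\qquad \kappa_i=\|\sigma_i\|_2,\qquad \kappa=\arr{\sigma}{2},\qquad \cE=\max_ie^{|\sigma_i|}.
\]
The density of $\nu_i$ with respect to $q$ is $d_i=e^{\sigma_i}/\E e^{\sigma_i}$. Let $\cR_i$ be the orthogonal projection onto affine functions in $L^2(\nu_i)$.

\begin{lemma}\label{lem:reg}
We have $\|\cE\|_8\le C$, and each $\nu_i$ has covariance at least $cI$. For every array of functions $g$,
\[
\sum_i\|\cR_ig_i\|_2^2\le C\arr{g}{2}^2,\qquad
\Bigl\|\sum_i\cR_ig_i-\Pi_1g_+\Bigr\|_2\le C\kappa\arr{g}{4}.
\]
\end{lemma}
\begin{proof}
By \ref{g1} and \ref{g2}, $\E e^{16|\sigma_i|}\le C$ and $\|\sigma_i\|_8\le C\{\Gamma\varrho+(\Var\xi_i)^{1/2}\}$. Since $\cE^8\le e^8+\sum_i\sigma_i^4e^{8|\sigma_i|}$, the Cauchy--Schwarz inequality and \eqref{eq:small} give
\[
\E\cE^8\le C+C\sum_i\|\sigma_i\|_8^4\le C\bigl(1+n\Gamma^4\varrho^4+[\xi]^4\bigr)\le C .
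\]
Jensen's inequality gives $\E e^{\sigma_i}\ge1$. Hence $d_i\le\cE$ and $|d_i-1|\le C\cE(|\sigma_i|+\kappa_i)$.

On affine functions, with the $L^2(q)$ norm, let $J_il=\Pi_1(d_il)$. By \ref{g2}, $\|J_i-I\|\le C\|d_i-1\|_{4/3}\le C\kappa_i\le1/2$, where the last step uses the choice of $c_1$. This proves the covariance bound. The normal equations read $\cR_ig_i=J_i^{-1}\Pi_1(d_ig_i)$, and $\|\Pi_1(d_ig_i)\|_2\le C\|\cE g_i\|_{8/7}\le C\|g_i\|_2$. This proves the first displayed bound. Finally,
\[
\sum_i\cR_ig_i-\Pi_1g_+=\sum_i(J_i^{-1}-I)\Pi_1(d_ig_i)+\Pi_1\sum_i(d_i-1)g_i .
\]
The first term has norm at most $C\sum_i\kappa_i\|g_i\|_2\le C\kappa\arr g2$. The second has norm at most $C\|\cE(|\sigma|+\kappa)|g|\|_{8/7}$. H\"older's inequality with exponents $8$, $2$ and $4$ bounds this by $C\kappa\arr g4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\textbf{Step 1: the update is a regression.}
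Write $\wt\Psi(\eta)=a+\xi'$. Fix a unit vector $e$ and put $\phi_i=\partial_e\wt\rho_i$. For affine $l$, integration by parts gives $\int l\,(\partial_e\log\nu_i)\,d\nu_i=-\partial_el$. The Gaussian with the moments of $\nu_i$ has an affine score. That score satisfies the same identity under $\nu_i$, because only moments of order at most two are involved. It therefore equals $\cR_i\partial_e\log\nu_i$. Since $\log\nu_i-\wt\rho_i$ is quadratic, we obtain
\begin{equation}\label{eq:regress}
\partial_e\xi_i'=\cR_i\phi_i .
\end{equation}

\textbf{Step 2: size of the update.}
Theorem~\ref{thm:smooth} gives
\begin{equation}\label{eq:phi}
\arr{\phi}{8}\le C\Gamma\delta,\qquad \|\phi_+-\E\phi_+\|_8\le C\delta,\qquad |\E\nabla\wt\rho_+|\le C\sqrt K\delta .
\end{equation}
For the middle bound, apply \ref{g1} to $(\partial_e\rho_+)\circ P_U$, whose gradient is at most $Cs$. This function equals $\phi_+$ on $U$, both are bounded by one, and $q(U^c)$ is negligible.

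By \ref{g1} and \eqref{eq:norm1}, $\kappa\le C(\Delta+\sqrt K\ep\xi)$. Lemma~\ref{lem:reg} and \eqref{eq:regress} give
\[
\arr{\partial_e\xi'}{2}\le C\Gamma\delta,\qquad \|\partial_e\xi'_+-\E\phi_+\|_2\le C\delta(1+\Gamma\kappa).
\]
Lemma~\ref{lem:norm}, with $m=\E\nabla\wt\rho_+$, now yields
\begin{equation}\label{eq:size}
\ep{\xi'}\le C\Delta\bigl(K^{-1/2}+\ep\xi\bigr),\qquad [\xi']\le C\sqrt K\|\xi'\|_\circ\le C\Delta .
\end{equation}
Moreover, by \eqref{eq:phi} and \ref{g2}, the residuals $\chi_i=\phi_i-\cR_i\phi_i$ satisfy
\begin{equation}\label{eq:chi}
\arr{\chi}{8}\le C\Gamma\delta,\qquad \|\chi_+\|_8\le C\delta(1+\Gamma\kappa).
\end{equation}

\textbf{Step 3: derivative of the update.}
Let $\cX_0=\{\eta:\ep\xi\le c_2/\sqrt K\}$. By \eqref{eq:norm1}, we can choose the constant $c_2$ so that $\cX_0\subseteq\cX$. On $\cX_0$ we have $\kappa\le C$.

Perturb $\eta\in\cX_0$ in a direction $\psi$ with $\ep\psi=1$, and centre each $\psi_i$ under $q$. By \eqref{eq:norm1} and \ref{g2}, $\|\psi_+\|_8+\arr\psi8\le C\sqrt K$. The perturbation changes $\log\nu_i$ at the rate $\psi_+-\psi_i$, up to a constant. Differentiating the normal equations shows that $\cR_i\phi_i$ changes at the rate $\cR_ig_i$, where $g_i=\chi_i(\psi_+-\psi_i)$. Pointwise,
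\[
|g|\le|\chi|(|\psi_+|+|\psi|),\qquad |g_+|\le|\chi_+||\psi_+|+|\chi||\psi| .
\]
By \eqref{eq:chi}, $\arr g4+\|g_+\|_2\le C\Gamma\delta\sqrt K=C\Delta$. Lemma~\ref{lem:reg} and \eqref{eq:norm2}, with $m=0$, show that the derivative of $\wt\Psi$ has norm at most $C\Delta$ on $\cX_0$.

\textbf{Step 4: return to the true sites.}
The natural parameters of a moment-matched Gaussian, and their first derivatives in $\eta$, are polynomials of fixed degree in the inverse tilted covariance and the tilted moments of order at most four. For $\nu_i$, these arguments are bounded by fixed powers of $n$, by Lemma~\ref{lem:reg} and $d_i\le\cE$. The norms $\ep\cdot$ and $[\cdot]$ are comparable to the largest coefficient, up to fixed powers of $n$. By Lemma~\ref{lem:tail}, $\Psi$ is therefore defined on $\cX$, and both $\Psi-\wt\Psi$ and its derivative are negligible. Hence \eqref{eq:size} and the derivative bound of Step~3 hold for $\Psi$ as well.

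\textbf{Step 5: conclusion.}
Since $\Delta$ is small, \eqref{eq:size} shows that both maps send $\cX$ into $\cX$ and $\cX_0$ into $\cX_0$. They are contractions on $\cX_0$. Their fixed points $\eta^\infty$ and $\wt\eta^\infty$ differ negligibly, and both lie within $C\Delta/\sqrt K$ of $a$. We claim that
\[
\ep{\Psi(\eta)-\eta^\infty}\le C\Delta\ep{\eta-\eta^\infty}\qquad\text{for all }\eta\in\cX .
\]
On $\cX_0$ this is the contraction property. Outside $\cX_0$ we have $K^{-1/2}\le\ep\xi/c_2$. The left side is then at most $C\Delta\ep\xi$ by \eqref{eq:size}, while $\ep{\eta-\eta^\infty}\ge\ep\xi/2$. This proves the claim. As $\cX$ is convex, the damped iterates remain in $\cX$, and each cycle multiplies their distance from $\eta^\infty$ by at most $1-\alpha+C\alpha\Delta$.
\end{proof}

\subsection{Bernstein--von Mises Theorem}
\label{app:bvm}

From now on, $q$, $\sigma_i$ and $\kappa$ refer to the fixed point $\wt\eta^\infty$. Thus $\wt p=q\,e^{\sigma_+}/\E e^{\sigma_+}$, and $\E(Pe^{\sigma_i})=0$ for every centred quadratic $P$ and every $i$.

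\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
\textbf{Step 1: total variation.}
By \eqref{eq:regress}, $\partial_e\sigma_i=\chi_i$. The first bound in \eqref{eq:chi} and \ref{g1} give $\kappa\le C\Gamma\sqrt p\,\delta$, so $\Gamma\kappa\le C\Gamma\Delta\le1$. The second bound in \eqref{eq:chi} and \ref{g1} then give
\begin{equation}\label{eq:fixed}
\arr{\partial_e\sigma}{8}\le C\Gamma\delta,\qquad \|\partial_e\sigma_+\|_8\le C\delta,\qquad \|\sigma_+\|_8\le C\sqrt p\,\delta .
\end{equation}
Since $\wt\rho_+$ is $1$-Lipschitz and $\Var\xi_+\le C\Delta^2$, we also have $\|e^{|\sigma_+|}\|_8\le C$.

For any centred $g$ with $\|e^{|g|}\|_4\le C$, the inequality $0\le e^g-1-g\le g^2e^{|g|}$ implies
\begin{equation}\label{eq:lin}
\bigl\|e^g/\E e^g-1-g\bigr\|_1\le C\|g\|_2\|g\|_4 .
\end{equation}
Hence $\dtv(q,\wt p)\le C\|\sigma_+\|_2\le C\sqrt{pK/n}$.

\textbf{Step 2: moments.}
Let $q=\mathcal N(\mu,\Sigma)$. For a unit vector $e$, put $\zeta=e^\top\Sigma^{-1/2}(u-\mu)$ and $e'=\Sigma^{1/2}e$. Let $(P,P^-)$ be either $(\zeta,1)$ or $(\zeta^2-1,\zeta)$. Gaussian integration by parts gives $\E(Pg)=\E(P^-\partial_{e'}g)$. Apply this to $g=e^{\sigma_i}-\sigma_i$, use $\E(Pe^{\sigma_i})=0$, and sum over $i$:
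\begin{equation}\label{eq:orth}
|\E(P\sigma_+)|=\Bigl|\sum_i\E\bigl\{P^-(e^{\sigma_i}-1)\partial_{e'}\sigma_i\bigr\}\Bigr|
\le\|P^-\|_8\|\cE\|_8\arr{\sigma}{2}\arr{\partial_{e'}\sigma}{4}\le C\kappa\Gamma\delta .
\end{equation}
The same identity for $g=e^{\sigma_+}-\sigma_+$ gives $|\E(Pe^{\sigma_+})-\E(P\sigma_+)|\le C\|\sigma_+\|_2\delta$. Since $\E e^{\sigma_+}\ge1$, we conclude that $|\int P\wt p\,|\le C\Gamma^2\sqrt p\,\delta^2$ for every $e$. Thus the means of $q$ and $\wt p$, and their covariances in operator norm, differ by at most $C\Gamma^2K\sqrt p/n$.

\textbf{Step 3: the iterates.}
By Lemma~\ref{lem:tail} and Step~5 above, replacing $\wt p$ by $\pEL$ and $q$ by $q^\infty$ has a negligible effect. Along the segment from $\eta^t$ to $\eta^\infty$, the global approximation stays in $\cQ$. The $L^1$ norm of its derivative is at most the standard deviation of $\eta_+^t-\eta_+^\infty$, which is at most $C\sqrt K\beta^t$ by \eqref{eq:norm1}. The mean $B_+^{-1}b_+$ and covariance $B_+^{-1}$ change by at most $C\sqrt K\beta^t$ as well. Returning to $\theta$ completes the proof.
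\end{proof}

For Theorem~\ref{thm:sharp} we need a refinement, which involves only the non-quadratic parts of the sites.

\begin{lemma}\label{lem:perp}
$\|\sigma_+\|_2\le\|\wt\ell_+^\perp\|_2+C\Delta\bigl(\sum_i\|\wt\ell_i^\perp\|_2^2\bigr)^{1/2}$.
\end{lemma}
\begin{proof}
With $w=\Sigma^{-1/2}(u-\mu)$, the Hermite expansion gives
\[
\|\Pi_2\sigma_+\|_2^2=|\E(w\sigma_+)|^2+\tfrac12\|\E\{(ww^\top-I)\sigma_+\}\|_F^2 .
\]
By \eqref{eq:orth}, $\|\Pi_2\sigma_+\|_2\le C\sqrt p\,\kappa\Gamma\delta\le C\Delta\kappa$. Next, moment matching with $P=\Pi_2\sigma_i$ gives
\[
\|P\|_2^2=-\E\{P(e^{\sigma_i}-1-\sigma_i)\}\le\|P\|_8\|\cE\|_8\|\sigma_i\|_4\kappa_i .
\]
Here $\|\sigma_i\|_4\le C(\Gamma\varrho+\Delta)$ is small. By \ref{g2}, $\|P\|_2\le\kappa_i/2$, and so $\kappa_i\le2\|\sigma_i^\perp\|_2$. It remains to note that $\sigma_i^\perp=\wt\ell_i^\perp$.
\end{proof}

\section{Proofs for the examples}

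\subsection{Fixed dimension}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The conditions of \citet{ng25} provide the following.
\begin{itemize}
\item $\Theta$ is bounded, $\ts$ is interior, and $h$ and $\log\pi$ are four times differentiable near $\ts$.
\item $\E hh^\top$ is positive definite and $\E\partial h$ has rank $p$ at $\ts$.
\item An integrable function $F(z)\ge1$ bounds $|h|^3$ and $\|\partial^2h\|$ near $\ts$.
\item For every $d>0$ there is $\nu>0$ with $\sup_{|\theta-\ts|\ge d}\ELR(\theta)\le e^{-\nu n}$, with probability tending to one.
\end{itemize}
Taylor's formula with a step of length $cF^{-1/3}$ gives $\|\partial h\|\le CF^{2/3}$ on a smaller neighbourhood. With $F_i=F(z_i)$ we have $\max_iF_i=o_p(n)$, so $\Pn F^{4/3}=o_p(n^{1/3})$. Take $\Gamma=n^{1/6}$ and $r=\log n$. Then \ref{a:rank} to \ref{a:prior} and \ref{a:size} hold for large $n$, with probability as close to one as desired if $M$ is large.

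For small fixed $d$, Taylor's formula gives $|\Pn h|\ge c|\theta-\ts|$ whenever $\varrho<|\theta-\ts|\le d$, with probability tending to one. The unit vector in the direction of $\Pn h$ then satisfies the second alternative of \ref{a:id}. Beyond distance $d$, the first alternative holds.

The equal split clearly satisfies \ref{a:init}. The starting values of \citet{ng25} match, at the mode $\wh\theta=\ts+O_p(n^{-1/2})$, the $\theta$-gradient of each $\ell_i$ to within $n^{-1/2}$ and its $\theta$-Hessian to within $O_p(1)$. On $N$ we have $|\lambda|\max_iF_i^{1/3}\le1$ with probability tending to one. Differentiating $G_\lambda=0$ twice therefore involves only averages of terms bounded by $CF_i$, and shows that $\partial\lambda$ and $\partial^2\lambda$ are $O_p(1)$. Hence, uniformly in $i$ and with $F_0=1$, the $\theta$-gradient of $\ell_i$ is $O_p(1)F_i^{1/3}$ and its $\theta$-Hessian is $O_p(1)F_i^{2/3}$. The gradients sum to zero at $\wh\theta$, so
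\[
|b_i^0|\le O_p(n^{-1/2})F_i^{1/3},\qquad \|B_i^0\|\le O_p(n^{-1})F_i^{2/3},\qquad b_+^0=O_p(1).
\]
This gives \ref{a:init}. For $\alpha=1$ we have $\beta=O(n^{-1/3})$, so $\beta^t=o(n^{-1/2})$ for $t\ge2$. Theorem~\ref{thm:bvm} finishes the proof.
\end{proof}

\subsection{Linear and logistic regression}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
We use the following case of \citet[Theorem~3.1]{kuchibhotla22}. Let $k\ge2$, and let $Y_i$ be independent centred variables with $\E\exp(|Y_i|^{2/k})\le2$. For fixed real weights $\omega_i$ and all $\tau>0$,
\[
\mathbb P\Bigl\{\Bigl|\sum_i\omega_iY_i\Bigr|>C_k\bigl(|\omega|\sqrt\tau+\max_i|\omega_i|\,\tau^{k/2}\bigr)\Bigr\}\le2e^{-\tau}.
\]
Condition on the errors and apply this to the centred products $\prod_{l\le k}v_l^\top x_i$, with weights $\varepsilon_i^j/n$. Let each $v_l$ range over a $1/(2k)$-net of the sphere, and take $\tau=Cp$. Combined with Chebyshev's inequality for $\Pn\varepsilon^j$, this gives, with probability at least $1-\gamma/2$,
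\begin{equation}\label{eq:tensor}
\bigl\|\Pn\varepsilon^jx^{\otimes k}-\E\varepsilon^j\,\E x^{\otimes k}\bigr\|\le C\Bigl(\sqrt{\frac pn}+\frac{p^{k/2}\max_i|\varepsilon_i|^j}{n}\Bigr),\qquad 0\le j\le4,\quad 2\le k\le4 .
\end{equation}
The norm is that of a multilinear form. For logistic regression only $j=0$ is needed.

Normal errors satisfy $\max_i\varepsilon_i^4\le C\log^2n$ with high probability. In all the stated ranges of $p$, therefore, $\Pn(1+\varepsilon^4)(v^\top x)^4\le C$ for unit $v$. Both $\Pn xx^\top$ and $\Pn\varepsilon^2xx^\top$ are at least $I/2$. In particular, $\max_i|x_i|\le Cn^{1/4}$. Markov's inequality gives $|\bar h|\le C\delta$. Take $r^2=A(p+\log n)$. The normal prior satisfies \ref{a:prior} by direct calculation. For $\theta\notin N$, write $\theta=\ts+de$ with $|e|=1$ and $d>\varrho\ge\sqrt A\,\delta$.

\emph{Linear regression.} Assumption~\ref{a:rank} has just been checked. On $N$ we have $|x_i^\top(\theta-\ts)|\le Cn^{1/4}\varrho\le1$, so \ref{a:mom} follows from H\"older's inequality. For \ref{a:id}, take $v=-e/\max(d,1)$. Then
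\[
v^\top h_i=\frac{d(e^\top x_i)^2-\varepsilon_ie^\top x_i}{\max(d,1)} .
\]
Its average is at least $\min(d,1)/4$ and its mean square is at most $C$. It is bounded below by $-|\varepsilon_ie^\top x_i|\ge-H$.

\emph{Logistic regression.} The residuals and the derivatives of $\expit$ are bounded, which gives \ref{a:mom}. For $|\theta'-\ts|\le1$ and a large constant $L'$,
\[
\Pn(e^\top x)^21\{|x^\top\theta'|>L'\}\le\Pn(e^\top x)^2(x^\top\theta')^2/L'^2\le1/4 .
\]
Where $|x^\top\theta'|\le L'$, both $\expit'(x^\top\theta')$ and the absolute residual are bounded below. This gives \ref{a:rank}, and also $\Pn\expit'(x^\top\theta')(e^\top x)^2\ge c$. Since $\expit'\ge0$, integration along the ray yields $-e^\top\Pn h\ge c\min(d,1)-C\delta$. As $|e^\top h_i|\le|e^\top x_i|$, Assumption~\ref{a:id} holds with $v=-e$.

In both models $M$ and $\Gamma$ do not depend on $A$. Hence \ref{a:size} holds if $n$ is large and $p/\sqrt n$ is below a suitable constant.
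\end{proof}

\subsection{Lower bounds}
\label{app:sharp}

We first construct $T$. Fill a symmetric array with independent signs, one for each sorted triple of indices. Its Frobenius norm is $p^{3/2}$. Its value at three fixed unit vectors is a sum of signs whose squared coefficients add to at most $6$. Hoeffding's inequality and a net show that its multilinear norm is at most $C\sqrt p$ with positive probability. Dividing by $C\sqrt p$ gives the required form.

We also use a consequence of \citet[Theorem~1.8]{arbas23}: for an absolute constant $c>0$,
\begin{equation}\label{eq:gausstv}
\dtv\bigl(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\bigr)\ge c\min\bigl\{1,\ |\Sigma^{-1/2}(\mu'-\mu)|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
On the unit ball, $|\theta|/2\le|g(\theta)|\le3|\theta|/2$, and the first two derivatives of $g$ are bounded. The argument for linear regression, with $v=-g/|g|$ in \ref{a:id}, therefore verifies the assumptions with constant $M$ and $\Gamma$. The uniform prior satisfies \ref{a:prior}. We work on the event where this and \eqref{eq:tensor} hold. Note that $\Delta\asymp p/\sqrt n$ can be made as small as needed.

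Put $W=\Pn xx^\top$ and $X_3=\E x^{\otimes3}$. By \eqref{eq:tensor},
\[
W=I+O(\delta),\quad \wh S=I+O(\delta),\quad \Pn\varepsilon x^{\otimes3}=O(\delta),\quad \Pn\varepsilon^3x^{\otimes3}=m_3X_3+O(\delta),\quad \Pn x^{\otimes4}=O(1).
\]
Let $\wh\theta=W^{-1}\Pn x\varepsilon=O(\delta)$ and $v=\wh\theta-\theta$. The Gaussian proportional to $e^{a_+}$ has mean $\sqrt n\wh\theta$. Since $\ep{\wt\eta^\infty-a}\le C\Delta/\sqrt p$, the mean of $q$ satisfies
\begin{equation}\label{eq:centre}
|\mu-\sqrt n\wh\theta|\le C\Delta .
\end{equation}
The expansions below hold on $U$. Outside $U$, the extended log-sites, their approximating polynomials and their gradients grow at most polynomially in $n$ and $|u|$. That region therefore contributes negligibly to integrals under $q$.

\textbf{Step 1: the log-posterior is nearly cubic.}
The residuals $\varepsilon_i-x_i^\top g$ are bounded on $U$. Put $\tau_i=\lambda^\top h_i=(\varepsilon_i-x_i^\top g)x_i^\top\lambda$. Inserting $f_i=1-\tau_i+\tau_i^2+O(|\tau_i|^3)$ into $\Pn fh=0$ gives
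\[
W(\wh\theta-g)-\wh S\lambda+m_3X_3[\lambda,\lambda]=O(s^3).
\]
Hence $\lambda=v+O(s^2)$. Substituting this back gives $\lambda=\lambda^\circ+O(s^3)$, where
\[
\lambda^\circ=\wh S^{-1}Wv-\tfrac12T[\theta,\theta]+m_3X_3[v,v]
\]
is quadratic in $u$. Next, $\nabla\ell_+=\sqrt n(\partial g)^\top\Pn f(x^\top\lambda)x$, and $\Pn f(x^\top\lambda)x=W\lambda+O(s^3)$. Therefore
\begin{equation}\label{eq:grad}
n^{-1/2}\nabla\ell_+=\wh Vv-\tfrac12T[\theta,\theta]+T[\theta,v]+m_3X_3[v,v]+O(s^3).
\end{equation}
The explicit terms equal $n^{-1/2}\nabla\Phi$, for the cubic polynomial
\[
\Phi(u)=n\bigl\{-\tfrac12v^\top\wh Vv+\tfrac12T[\theta,\theta,v]-\tfrac{m_3}3X_3[v,v,v]\bigr\}.
\]
Its part of degree three is $n^{-1/2}\cT[u,u,u]$, where $\cT=\frac{m_3}3X_3-\frac12T$. Put $\Lambda=\|\cT\|_F/\sqrt n$. By \ref{g1} and the Hermite expansion,
\begin{equation}\label{eq:cubic}
\{\Var(\wt\ell_+-\Phi)\}^{1/2}\le Cp^{3/2}/n,\qquad c\Lambda\le\|\Phi^\perp\|_2\le C\Lambda .
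\end{equation}
Since $X_3[u,u,u]=u_1^3+3u_1\sum_{j\ge2}u_j^2$, we have $\|X_3\|_F^2=3p-2$. Also $\|T\|_F\le p$. Thus $\Lambda\asymp p/\sqrt n$ in case (a), and $\Lambda\asymp\sqrt{p/n}$ in case (b). In both cases, $\Lambda\le C\Delta$ and $p^{3/2}/n\le C\Delta\Lambda$.

\textbf{Step 2: upper bound.}
For $i\ge1$ we have $\ell_i=-\tau_i+\tau_i^2/2+O(|\tau_i|^3)$. Compare this with the quadratic
\[
\ell_i^\circ=-\varepsilon_ix_i^\top\lambda^\circ+(x_i^\top v)(x_i^\top\theta)+\tfrac12\varepsilon_i^2(x_i^\top v)^2 .
\]
The two expansions of $\lambda$, the relation $g=\theta+O(s^2)$ and the bound on $\Pn x^{\otimes4}$ give
\[
\sum_{i\ge1}(\ell_i-\ell_i^\circ)^2\le Cns^6+C\sum_{i\ge1}(x_i^\top\lambda)^4\bigl\{(x_i^\top\lambda)^2+(x_i^\top g)^2\bigr\}.
\]
Since $|x_i|=\sqrt p$, both $|x_i^\top\lambda|$ and $|x_i^\top(g-\wh\theta)|$ are at most $|x_i^\top v|+C\sqrt p\,s^2$. By \eqref{eq:centre}, this has $L^6(q)$ norm at most $C\delta$. Moreover, $\sum_i(x_i^\top\wh\theta)^2\le Cn\delta^2$ and $\wt\ell_0=0$. Hence $\sum_i\|\wt\ell_i^\perp\|_2^2\le Cn\delta^6=Cp^3/n^2$. Lemma~\ref{lem:perp} and \eqref{eq:cubic} now give $\|\sigma_+\|_2\le C\Lambda$, and so $\dtv(q,\wt p)\le C\Lambda$.

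\textbf{Step 3: lower bound for all Gaussians.}
It suffices to consider a Gaussian $q'$ with $\dtv(q',\wt p)\le\Lambda$. Then $\dtv(q',q)\le C\Lambda$. By \eqref{eq:gausstv}, $q'=q\,e^P/\E e^P$ for a centred quadratic $P$ with $\|P\|_2\le C\Lambda$. Apply \eqref{eq:lin} to $P$ and to $\sigma_+$, using $\|\sigma_+\|_4\le C\Delta$:
\[
2\dtv(q',\wt p)\ge\|\sigma_+-P\|_1-C\Delta\Lambda .
\]
By \eqref{eq:cubic}, $\sigma_+-P$ is within $C\Delta\Lambda$ in $L^2(q)$ of $\Phi+P'$, for some quadratic $P'$. By \ref{g2},
\[
\|\Phi+P'\|_1\ge c\|\Phi+P'\|_2\ge c\|\Phi^\perp\|_2\ge c\Lambda .
\]
As $\Delta$ is small, $\dtv(q',\wt p)\ge c\Lambda$. Replacing $\wt p$ by $\pEL$ and $q$ by $q^\infty$ has a negligible effect. This proves both displayed chains of inequalities in the theorem.

\textbf{Step 4: Gaussians centred at the mode.}
In case (b) the posterior mode is $\wh\theta$, the only point with $\ELR=1$. The score of $q$ has mean zero under $q$, so \eqref{eq:fixed} gives $|\E\nabla\wt\ell_+|=|\E\nabla\sigma_+|\le C\delta$. The first coordinate of $X_3[v,v]$ is $|v|^2$, and $\E|v|^2\ge cp/n$. Taking expectations in \eqref{eq:grad} therefore yields
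\[
|\mu-\sqrt n\wh\theta|=\sqrt n\,|\E v|\ge cp/\sqrt n-C\delta .
\]
Let $q'$ be a Gaussian centred at the mode. By \eqref{eq:gausstv}, Step~2 and the triangle inequality,
\[
\dtv(q',\pEL)\ge cp/\sqrt n-C\sqrt{p/n}.
\]
This proves the last claim when $p$ exceeds a constant. For smaller $p$, the claim follows from Step~3.
\end{proof}

\end{document}
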